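# A Short Proof of Valid Inference on Differential Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A differential network records how the conditional dependence among a set of variables changes between two populations. Zhou, Tan and Lu (2025) test for its edges and hubs with a debiased estimator, and show that this estimator is asymptotically normal and that a multiplier bootstrap calibrates its maximum. We prove both results by one short, self-contained argument. A single matrix inequality controls the error of the initial estimator and its effect on the debiased estimator. A single comparison lemma, proved by integration by parts, gives the normal limit, the Gaussian approximation of the maximum and the consistency of the bootstrap. The proof needs no coherence condition and works under weaker scaling conditions.

**Key words and phrases:** Debiased estimator; differential network; integration by parts; multiplier bootstrap; Stein kernel.

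## 1. Introduction

The graph of a Gaussian vector is the support of its precision matrix. When two populations are compared, the difference $\Delta$ of their precision matrices may be sparse even though neither matrix is. A node of high degree in the graph of $\Delta$, called a differential hub, is a variable whose relations with many others have changed.

Work on this problem falls into two groups. The first concerns estimation, and includes the direct $\ell_1$ method of Zhao et al. (2014). The second concerns inference, and includes Xia et al. (2015), Kim et al. (2021) and, for time series, Hellstern et al. (2026). Our subject is the procedure of Zhou, Tan and Lu (2025), henceforth ZTL, who debias the estimator of Zhao et al. (2014). Their Theorem 4.1 states that each entry is asymptotically normal, and their Theorem 4.4 validates a bootstrap for the maximum over an edge set.

As described in the main text of ZTL, which is our basis for comparison, their analysis draws on three outside sources. These are a coherence condition from Zhao et al. (2014), the high-dimensional central limit theorem of Chernozhukov et al. (2013), and two theorems of Lu et al. (2017) for the hub test. Sharper general limit theorems are now available (Chernozhukov et al., 2026), but their proofs are long.

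We show that none of these is needed. Apart from elementary facts about Gaussian variables, the only result we quote is Bernstein's inequality for bounded variables. Two observations make this possible.

1. The matrices that remove the bias also prove that the initial estimator is consistent. The inequality bounding the debiasing remainder gives a bound on the estimation error in terms of a small multiple of itself. No separate estimation theory is required.
2. The sample covariance matrix and its bootstrap version satisfy almost the same integration by parts formula. One lemma therefore handles all three distributional limits, with no Lindeberg replacement and no third-order expansion.

The devices behind these observations are known. The first combines the cone inequality of Candès and Tao (2007) with an absorption step as in Lounici (2008). Approximate inverses play related roles in Cai et al. (2011) and Juditsky and Nemirovski (2011). The comparison lemma is a form of results of Chernozhukov et al. (2015) and Koike (2019); see Fang and Koike (2021) for the formulation with Stein kernels. Its anti-concentration step is a version of the inequality of Nazarov (2003), for which we follow the proof of Chernozhukov and Koike (2026, Theorem 1). The formula for the sample covariance is a version of the Stein–Haff identity (Haff, 1979), and the leading term of the estimator is that of ZTL. Our contribution is the reduction of the whole theory to these steps, each of which we prove.

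Sections 2 and 3 recall the procedure, Section 4 states the results, and Section 5 discusses them. Complete proofs follow in the Supplementary Material.

**Notation:** For a matrix $B$, let $B_{j\bullet}$ be its $j$th row, $\|B\|_{\max}=\max_{j,k}|B_{jk}|$ and $\|B\|_{1,1}=\sum_{j,k}|B_{jk}|$. The largest absolute column sum, the largest absolute row sum and the spectral norm are $\|B\|_1$, $\|B\|_\infty$ and $\|B\|_2$. The triangle inequality gives

$$
\|PBQ^\top\|_{\max}\le \|P\|_\infty\|B\|_{\max}\|Q\|_\infty,\qquad
\|PBQ^\top\|_{\max}\le \|P\|_{\max}\|B\|_{1,1}\|Q\|_{\max}. \tag{1.1}
$$

We write $[d]=\{1,\dots,d\}$, $\max x$ for the largest coordinate of a vector $x$, and $\Phi$ for the standard normal distribution function.

## 2. A Brief Review of the Debiased Estimator

Let $X\sim N_d(0,\Sigma_X)$ and $Y\sim N_d(0,\Sigma_Y)$ have precision matrices $\Theta_X$ and $\Theta_Y$, and put $\Delta=\Theta_Y-\Theta_X$. The observations are independent and are split into halves $\mathcal D_1$ and $\mathcal D_2$, each containing $n$ copies of $X$ and $n$ copies of $Y$. The uncentered sample covariance matrices are $\widehat\Sigma_X,\widehat\Sigma_Y$ on $\mathcal D_1$ and $\widehat\Sigma'_X,\widehat\Sigma'_Y$ on $\mathcal D_2$. Define

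$$
\widehat\Delta\in\arg\min\big\{\|B\|_{1,1}:\ \|\widehat\Sigma_XB\widehat\Sigma_Y-(\widehat\Sigma_X-\widehat\Sigma_Y)\|_{\max}\le\lambda\big\}, \tag{2.1}
$$

$$
V_X\in\arg\min\big\{\|B\|_\infty:\ \|B\widehat\Sigma'_X-I\|_{\max}\le\lambda'\big\}, \tag{2.2}
$$

and define $V_Y$ in the same way. Any measurable choice of minimizers is allowed, with an arbitrary value when a program is infeasible. None of these matrices is assumed symmetric. The debiased estimator is

$$
\widehat\Delta^d=\widehat\Delta-V_Y\{\widehat\Sigma_Y\widehat\Delta\widehat\Sigma_X-(\widehat\Sigma_X-\widehat\Sigma_Y)\}V_X^\top, \tag{2.3}
$$

and its scaled error is $T=\sqrt n(\widehat\Delta^d-\Delta)$.

## 3. Statistical Inference

### 3.1 Inference on One Edge

For row vectors $a,b$, let $v(a,b;\Sigma)=(a\Sigma a^\top)(b\Sigma b^\top)+(a\Sigma b^\top)^2$. The entry $T_{jk}$ is standardized by $\xi_{jk}$, where

$$
\xi_{jk}^2=v\big((V_Y-\Delta)_{j\bullet},V_{X,k\bullet};\Sigma_X\big)+v\big(V_{Y,j\bullet},(V_X+\Delta)_{k\bullet};\Sigma_Y\big). \tag{3.1}
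$$

Replacing $\Delta,\Sigma_X,\Sigma_Y$ by $\widehat\Delta,\widehat\Sigma_X,\widehat\Sigma_Y$ gives the estimator $\widehat\xi_{jk}^{\,2}$.

### 3.2 Inference on Hubs

Let $\eta_1,\dots,\eta_n$ be independent $N(0,1)$ multipliers, and let $\mathbb P^*$ denote probability given all the data. With the sum taken over $\mathcal D_1$, the bootstrap version of $T$ is

$$
T^*=\frac1{\sqrt n}\sum_{i=1}^n\eta_i\Big\{(V_Y-\widehat\Delta)(X_iX_i^\top-\widehat\Sigma_X)V_X^\top-V_Y(Y_iY_i^\top-\widehat\Sigma_Y)(V_X+\widehat\Delta)^\top\Big\}.
$$

Fix $\alpha\in(0,1)$. For a nonempty $E\subseteq[d]^2$, the critical value of ZTL is

$$
c(\alpha,E)=\inf\Big\{t:\ \mathbb P^*\Big(\big|\max_{(j,k)\in E}T^*_{jk}\big|>t\Big)\le\alpha\Big\}.
$$

We treat one-sided and two-sided maxima together. For a nonempty $S\subseteq\{-1,1\}\times[d]^2$, put

$$
m_S(B)=\max_{(\sigma,j,k)\in S}\sigma B_{jk},\qquad q(\alpha,S)=\inf\{t:\ \mathbb P^*(m_S(T^*)>t)\le\alpha\}.
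$$

For the hub test, let $S_0$ contain both signs and all pairs $j\ne k$. Join $j$ and $k$ whenever $\sqrt n|\widehat\Delta^d_{jk}|>q(\alpha,S_0)$, and let $d_{\rm rej}$ be the maximum degree of the resulting undirected graph. The hypothesis that all degrees in the graph of $\Delta$ are at most $k_0$ is rejected when $d_{\rm rej}>k_0$. This is Algorithm 2 of ZTL in two-sided form, with the null value zero substituted for the unknown entry of $\Delta$ in its rejection rule.

## 4. Theoretical Results

Let $\mathcal U(M,s)$ be the class of matrices $\Delta$ with at most $s$ nonzero entries and $\|\Delta\|_1\le M$. Here $M$ is fixed, while $d$ and $s\ge1$ may depend on $n$.

**Assumption 1.** The norms $\|\Sigma_X\|_2$, $\|\Sigma_Y\|_2$, $\|\Theta_X\|_1$ and $\|\Theta_Y\|_1$ are bounded by a constant $K$.

This is the first half of Assumption 1 in ZTL. We omit the second half, which is the coherence condition.

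Limits of conditional probabilities given $\mathcal D_2$ are understood in probability, uniformly over all parameters satisfying the hypotheses. Equivalently, they hold uniformly outside a set of values of $\mathcal D_2$ of vanishing probability. By bounded convergence, the corresponding unconditional limits also hold uniformly.

### 4.1 Asymptotic Normality

**Theorem 4.1.** Let Assumption 1 hold, and let $\Delta\in\mathcal U(M,s)$. Take $\lambda=C_1\sqrt{\log d/n}$ and $\lambda'=C_2\sqrt{\log d/n}$, with constants $C_1,C_2$ large enough in terms of $K$ and $M$. If $s\log d=o(\sqrt n)$ and $\log^5d=o(n)$, then

$$
\max_{j,k}\ \sup_t\big|\mathbb P(T_{jk}/\xi_{jk}\le t\mid\mathcal D_2)-\Phi(t)\big|\to0 .
$$

This contains Theorem 4.1 of ZTL, which assumes $\log^6d=o(n)$.

**Corollary 4.2.** Under the same conditions, $\max_{j,k}|\widehat\xi_{jk}/\xi_{jk}-1|\to0$ in probability. Hence $T_{jk}/\widehat\xi_{jk}$ converges in distribution to $N(0,1)$.

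### 4.2 Asymptotic Validity of the Bootstrap and the Hub Test

**Theorem 4.3.** Suppose in addition that $s^2\log^3d=o(n)$. Then

$$
\max_S\big|\mathbb P\{m_S(T)>q(\alpha,S)\mid\mathcal D_2\}-\alpha\big|\to0. \tag{4.1}
$$

In particular, uniformly over $E$ and $\Delta\in\mathcal U(M,s)$,

$$
\mathbb P\Big\{\max_{(j,k)\in E}\sqrt n(\widehat\Delta^d_{jk}-\Delta_{jk})>c(\alpha,E)\ \Big|\ \mathcal D_2\Big\}\le\alpha+o(1). \tag{4.2}
$$

This contains Theorem 4.4 of ZTL, which gives (4.2) when $s^2\log^4(dn)=o(n)$ and $\log^7(dn)=o(n)$.

Let $\mathcal I(\Delta)$ be the maximum degree of the graph of $\Delta$. Let $\mathcal I_\mu(\Delta)$ be the maximum degree when only the edges with $|\Delta_{jk}|\ge\mu\sqrt{\log d/n}$ are kept.

**Corollary 4.4.** Under the conditions of Theorem 4.3, $\mathbb P\{d_{\rm rej}>\mathcal I(\Delta)\}\le\alpha+o(1)$ uniformly in the parameters. Thus the hub test has asymptotic level $\alpha$ simultaneously for all $k_0$. If $d\to\infty$ and $\mu$ is a large enough constant, then

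$$
\mathbb E\{\mathcal I(\Delta)-d_{\rm rej}\}\le\mathcal I(\Delta)-\mathcal I_\mu(\Delta)+O(1/d).
$$

## 5. Discussion

The proof is short because it makes full use of two hypotheses already present in ZTL. Bounded column sums of the precision matrices provide bounded approximate inverses, which replace coherence. Normality provides an exact integration by parts formula, which replaces the general central limit theorem. Non-Gaussian data would require a different argument at this second step.

We have not tried to optimize the approximation error, and we do not claim the $n^{-1/2}$ rate mentioned in the remark following Theorem 4.1 of ZTL. The condition $d\to\infty$ in the power statement is natural, since for fixed $d$ signals of order $n^{-1/2}$ are contiguous to the null hypothesis.

## Supplementary Material

It suffices to argue along an arbitrary sequence of parameters. Passing to subsequences, we may assume that either $d\to\infty$ or $d$ is constant. In the first case put $\ell=\log d$. In the second, put $\ell=\log n$ and take $s=d^2$. Let $r=\sqrt{\ell/n}$. In both cases, for large $n$,

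$$
\ell\to\infty,\qquad d\le e^\ell,\qquad \ell^5=o(n),\qquad s\ell=o(\sqrt n),\qquad \lambda+\lambda'\lesssim r .
$$

In particular $sr\to0$. Here $\lesssim$ hides a constant depending only on $K,M,C_1,C_2$, and $n$ is always taken large enough.

### S1. Sample Moments

**Lemma S1.** With probability $1-O(e^{-2\ell})$, every product $\zeta$ of two or four coordinates of $(X,Y,\Sigma_Y\Delta X,\Sigma_X\Delta Y)$, repetitions allowed, has a sample mean over $\mathcal D_1$ within $O(r)$ of $\mathbb E\zeta$. The constants depend only on $K$ and $M$.

*Proof.* Since $\|\Delta\|_2\le\|\Delta\|_1\le M$, the coordinates are centered Gaussians with bounded variances. Hence $\mathbb E\zeta^2\lesssim1$, and $\mathbb P(|\zeta|>b)\lesssim e^{-6\ell}/n$ for $b=C(\ell+\log n)^2$ with $C$ large. Replace $\zeta$ by $\zeta1\{|\zeta|\le b\}$. This changes the sample with probability $O(e^{-6\ell})$, and by the Cauchy–Schwarz inequality it changes the expectation by $O(n^{-1/2})$.

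Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that the mean of $n$ i.i.d. variables, bounded in absolute value by $b$ and with variance at most $w$, is within $\sqrt{2wx/n}+2bx/n$ of its expectation with probability at least $1-2e^{-x}$. For $x=6\ell$ this deviation is $O(r+br^2)$, which is $O(r)$ because $\ell^5=o(n)$ implies $br\to0$. A union bound over the $O(e^{4\ell})$ products completes the proof. ∎

Call this event $\mathcal E_1$, and let $\mathcal E_2$ be the same event for $\mathcal D_2$.

### S2. Linearization

Stack the observations in $\mathcal D_1$ as $U_i=(X_i^\top,Y_i^\top)^\top$, with covariance $\Sigma=\operatorname{diag}(\Sigma_X,\Sigma_Y)$. Put

$$
\widehat\Sigma=\frac1n\sum_iU_iU_i^\top,\qquad G=\sqrt n(\widehat\Sigma-\Sigma),\qquad G^*=\frac1{\sqrt n}\sum_i\eta_i(U_iU_i^\top-\widehat\Sigma).
$$

For a $2d\times2d$ matrix $B$ with diagonal blocks $B_X,B_Y$, define the linear map

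$$
A(B)=(V_Y-\Delta)B_XV_X^\top-V_YB_Y(V_X+\Delta)^\top .
$$

Define $\widehat A$ likewise with $\widehat\Delta$ in place of $\Delta$, so that $T^*=\widehat A(G^*)$.

**Lemma S2.** On $\mathcal E_2$, we have $\|V_X\|_\infty+\|V_Y\|_\infty\lesssim1$ and $1\lesssim\xi_{jk}\lesssim1$. On $\mathcal E_1\cap\mathcal E_2$,

$$
\|\widehat\Delta-\Delta\|_{1,1}\lesssim sr,\qquad \|T-A(G)\|_{\max}\lesssim s\ell/\sqrt n .
$$

*Proof. The correction matrices.* If $d\to\infty$, then $\Theta_X$ is feasible in (2.2), because $\|\Theta_X\widehat\Sigma_X'-I\|_{\max}\le K\|\widehat\Sigma'_X-\Sigma_X\|_{\max}\le\lambda'$. Thus $\|V_X\|_\infty\le K$. If $d$ is constant, then $\widehat\Sigma'_X$ is invertible, and the constraint alone gives $V_X=\Theta_X+o(1)$. In either case $\|V_X\|_\infty\lesssim1$. The constraint and (1.1) now give

$$
\|V_X\Sigma_X-I\|_{\max}\lesssim r,\qquad \|V_X-\Theta_X\|_{\max}=\|(V_X\Sigma_X-I)\Theta_X\|_{\max}\lesssim r, \tag{S.1}
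$$

and the same holds for $Y$.

Both $V_X$ and $V_Y-\Delta$ therefore have $j$th diagonal entry $\Theta_{X,jj}+O(r)\ge1/(2K)$. The eigenvalues of $\Sigma_X$ are at least $1/K$, so the first term of (3.1) is at least $(4K^3)^{-2}$. The upper bound on $\xi_{jk}$ follows from (1.1).

*The initial estimator.* Put $H=\widehat\Delta-\Delta$, $D_X=\widehat\Sigma_X-\Sigma_X$ and $D_Y=\widehat\Sigma_Y-\Sigma_Y$. Since $\Sigma_Y\Delta\Sigma_X=\Sigma_X-\Sigma_Y$,

$$
\Psi:=\widehat\Sigma_X-\widehat\Sigma_Y-\widehat\Sigma_Y\Delta\widehat\Sigma_X=D_X-D_Y-\widehat\Sigma_Y\Delta D_X-D_Y\Delta\Sigma_X . \tag{S.2}
$$

By Lemma S1, the entries of $D_X$, $D_Y$, $\Sigma_Y\Delta D_X$ and $D_Y\Delta\Sigma_X$ are $O(r)$. Those of $D_Y\Delta D_X$ are $O(sr^2)=o(r)$, by (1.1) and $\|\Delta\|_{1,1}\le Ms$. Hence $\|\Psi\|_{\max}=O(r)$, with a constant depending only on $K$ and $M$. We claim that

$$
\|\widehat\Sigma_XH\widehat\Sigma_Y\|_{\max}\le\lambda+\|\Psi\|_{\max}\lesssim r,\qquad \|H\|_{1,1}\le2s\|H\|_{\max}. \tag{S.3}
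$$

The residual in (2.1) at $B=\Delta$ is $-\Psi^\top$, so the first bound holds whenever (2.1) is feasible. If $d\to\infty$, then $\Delta$ itself is feasible, so $\|\Delta+H\|_{1,1}\le\|\Delta\|_{1,1}$. The $\ell_1$ mass of $H$ off the support of $\Delta$ is then at most its mass on the support, which gives the second bound. If $d$ is constant, then (2.1) is feasible because $\widehat\Sigma_X,\widehat\Sigma_Y$ are invertible, and the second bound holds because $s=d^2$.

By (S.1), the matrices $N_X=V_X\widehat\Sigma_X-I$ and $N_Y=V_Y\widehat\Sigma_Y-I$ have entries $O(r)$. For any $d\times d$ matrix $B$, put

$$
R(B)=B-V_Y\widehat\Sigma_YB\widehat\Sigma_XV_X^\top=-N_YB-BN_X^\top-N_YBN_X^\top .
$$

Then (1.1) gives the key inequality

$$
\|R(B)\|_{\max}\lesssim r\|B\|_{1,1}. \tag{S.4}
$$

Apply (S.3) and (S.4) to the identity $H^\top=V_Y(\widehat\Sigma_XH\widehat\Sigma_Y)^\top V_X^\top+R(H^\top)$. This yields

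$$
\|H\|_{\max}\lesssim r+sr\|H\|_{\max}.
$$

Since $sr\to0$, we get $\|H\|_{\max}\lesssim r$, and so $\|H\|_{1,1}\lesssim sr$.

*The debiased estimator.* By (2.3) and (S.2),

$$
\begin{aligned}
\widehat\Delta^d-\Delta&=R(H)+V_Y\Psi V_X^\top\\
&=n^{-1/2}A(G)+R(H)-N_Y\Delta(V_XD_X)^\top-(V_YD_Y)\Delta(V_X\Sigma_X-I)^\top .
\end{aligned}
$$

Using (S.4) again, $\|R(H)\|_{\max}\lesssim sr^2$. In each of the last two terms, $\Delta$ stands between two matrices with entries $O(r)$, so (1.1) gives the same bound. Finally, $\sqrt n\,sr^2=s\ell/\sqrt n$. ∎

### S3. A Comparison Lemma

An integrable random matrix $\tau$ is a *Stein kernel* for an integrable random vector $W$ if

$$
\mathbb E\{W_af(W)\}=\sum_b\mathbb E\{\tau_{ab}\,\partial_bf(W)\}
$$

for every $a$ and every smooth bounded $f$ with bounded gradient. Gaussian integration by parts says that the covariance matrix of a centered Gaussian vector is a Stein kernel. By the chain rule, $PW$ has kernel $P\tau P^\top$ for any fixed matrix $P$.

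**Lemma S3.** Let $Z\sim N_p(0,\Gamma)$ with $\kappa^{-1}\le\Gamma_{aa}\le\kappa$ for all $a$, and put $L=\log(2p)$. Let $W,W'$ be random vectors in $\mathbb R^p$, and let $\tau$ be a Stein kernel for $W$. For every $\epsilon>0$,

$$
\sup_t|\mathbb P(\max W'>t)-\mathbb P(\max Z>t)|
\le\mathbb P(\|W'-W\|_{\max}>\epsilon)+C_\kappa\Big(\epsilon\sqrt L+\frac L{\epsilon^2}\,\mathbb E\|\tau-\Gamma\|_{\max}\Big).
$$

*Proof.* For $\beta>0$, let $F(x)=\beta^{-1}\log\sum_ae^{\beta x_a}$. Its gradient $\pi$ is a probability vector, and

$$
0\le F(x)-\max x\le L/\beta,\qquad \nabla^2F=\beta\{\operatorname{diag}(\pi)-\pi\pi^\top\}\succeq0 .
$$

Fix a smooth nondecreasing function $g$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $g'\ge1$ on $[1/3,2/3]$. Put $h(u)=g\{(u-t)/\epsilon\}$ and $f=h\circ F$.

*Anti-concentration.* For this step, delete almost surely repeated coordinates of $Z$. The maximum is unchanged and is now almost surely attained only once. With all functions evaluated at $Z$, integration by parts gives

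$$
\sqrt{2\kappa L}\ge\mathbb E\|Z\|_{\max}\ge\mathbb E\{h(F)\pi^\top Z\}
=\mathbb E\{h'(F)\pi^\top\Gamma\pi+h(F)\operatorname{tr}(\Gamma\nabla^2F)\}
\ge\mathbb E\{h'(F)\pi^\top\Gamma\pi\}.
$$

As $\beta\to\infty$, $\pi$ tends to a coordinate vector. Dominated convergence yields $\mathbb Eh'(\max Z)\le\kappa\sqrt{2\kappa L}$. Since $t$ is arbitrary, $\max Z$ lies in any given interval of length $\epsilon/3$ with probability at most $\epsilon\kappa\sqrt{2\kappa L}$.

*Interpolation.* Now take $\beta=L/\epsilon$. Then

$$
1\{\max x>t+\epsilon\}\le f(x)\le1\{\max x>t-\epsilon\},\qquad
\|\nabla^2f\|_{1,1}\le\sup|h''|+2\beta\sup|h'|\le CL/\epsilon^2 .
$$

Take $Z$ independent of $(W,\tau)$, and put $W_\theta=W\sin\theta+Z\cos\theta$. Integrating by parts in $W$ and in $Z$,

$$
\frac{d}{d\theta}\mathbb Ef(W_\theta)=\mathbb E\{(W\cos\theta-Z\sin\theta)^\top\nabla f(W_\theta)\}
=\sin\theta\cos\theta\sum_{a,b}\mathbb E\{(\tau_{ab}-\Gamma_{ab})\partial_{ab}f(W_\theta)\}.
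$$

Integration over $[0,\pi/2]$ gives $|\mathbb Ef(W)-\mathbb Ef(Z)|\le CL\epsilon^{-2}\,\mathbb E\|\tau-\Gamma\|_{\max}$. Let $\delta$ be this bound plus $\mathbb P(\|W'-W\|_{\max}>\epsilon)$. The two indicator bounds on $f$ imply that, for every $t$,

$$
\begin{aligned}
\mathbb P(\max W'>t+2\epsilon)&\le\mathbb P(\max Z>t-\epsilon)+\delta,\\
\mathbb P(\max W'>t-2\epsilon)&\ge\mathbb P(\max Z>t+\epsilon)-\delta .
\end{aligned}
$$

By the first step, moving the Gaussian threshold by $3\epsilon$ costs at most $C_\kappa\epsilon\sqrt L$. ∎

### S4. Proofs of Theorems 4.1 and 4.3

Condition on a value of $\mathcal D_2$ in $\mathcal E_2$. The map $A$ is then fixed, and the law of $\mathcal D_1$ is unchanged. Regard $G$ and $G^*$ as vectors, and $A$ and $\widehat A$ as matrices acting on them. By (1.1) and Lemma S2, $\|A\|_\infty\lesssim1$, and $\|\widehat A-A\|_\infty\lesssim sr$ on $\mathcal E_1$.

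By the Gaussian fourth-moment formula, the covariance of $U_iU_i^\top$, and hence of $G$, is

$$
\Omega_{jk,ab}=\Sigma_{ja}\Sigma_{kb}+\Sigma_{jb}\Sigma_{ka}.
$$

Let $Z\sim N(0,A\Omega A^\top)$, viewed as a $d\times d$ matrix. The two diagonal blocks of $G$ are independent, so $\operatorname{Var}(Z_{jk})=\xi_{jk}^2$ by (3.1). We show that $G$ and $G^*$ both have Stein kernels close to $\Omega$.

*The sample.* Gaussian integration by parts in the factor $U_{ij}$ gives

$$
\mathbb E\{(U_{ij}U_{ik}-\Sigma_{jk})f(G)\}=\frac1{\sqrt n}\sum_{a,b}\mathbb E\{U_{ik}(\Sigma_{ja}U_{ib}+\Sigma_{jb}U_{ia})\,\partial_{(a,b)}f(G)\},
$$

where $\partial_{(a,b)}$ is the first derivative in entry $(a,b)$. Summing over $i$ and dividing by $\sqrt n$ shows that $G$ has the kernel

$$
\tau_{jk,ab}=\Sigma_{ja}\widehat\Sigma_{kb}+\Sigma_{jb}\widehat\Sigma_{ka}.
$$

Summing the variances of the entries gives $\mathbb E\|\widehat\Sigma-\Sigma\|_{\max}^2\lesssim d^2/n$. Splitting on $\mathcal E_1$ and using the Cauchy–Schwarz inequality,

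$$
\mathbb E\|\tau-\Omega\|_{\max}\lesssim\mathbb E\|\widehat\Sigma-\Sigma\|_{\max}\lesssim r+dn^{-1/2}e^{-\ell}\lesssim r .
$$

By Lemma S2, $\|T-A(G)\|_{\max}\lesssim s\ell/\sqrt n$ with probability $1-O(e^{-2\ell})$.

*The bootstrap.* Given the data, $G^*$ is centered Gaussian, with covariance and kernel

$$
\tau^*_{jk,ab}=\frac1n\sum_iU_{ij}U_{ik}U_{ia}U_{ib}-\widehat\Sigma_{jk}\widehat\Sigma_{ab}.
$$

On $\mathcal E_1$, Lemma S1 gives $\|\tau^*-\Omega\|_{\max}\lesssim r$. In particular, the entries of $G^*$ have bounded variances. By a union bound, with $\mathbb P^*$-probability $1-O(e^{-2\ell})$,

$$
\|G^*\|_{\max}\lesssim\sqrt\ell,\qquad\text{and hence}\qquad\|T^*-A(G^*)\|_{\max}\lesssim sr\sqrt\ell=s\ell/\sqrt n. \tag{S.5}
$$

*The comparison.* Fix $S$, and put $L=\log(2|S|)$ and $\gamma(t)=\mathbb P\{m_S(Z)>t\}$. We apply Lemma S3 to the signed coordinates indexed by $S$. We do so first with $(W,W')=(A(G),T)$, and then under $\mathbb P^*$ with $(W,W')=(A(G^*),T^*)$. Lemma S2 supplies the variance bounds. By (1.1) and $\|A\|_\infty\lesssim1$, the expected kernel error is $O(r)$ in both cases. Taking $\epsilon=Cs\ell/\sqrt n+r^{1/3}L^{1/6}$ with $C$ large, we obtain

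$$
\sup_t|\mathbb P\{m_S(T)>t\mid\mathcal D_2\}-\gamma(t)|\le\rho, \tag{S.6}
$$

$$
\sup_t|\mathbb P^*\{m_S(T^*)>t\}-\gamma(t)|\le\rho\quad\text{on }\mathcal E_1, \tag{S.7}
$$

where, for a constant $C'$ not depending on $S$,

$$
\rho=C'\big\{s\ell\sqrt{L/n}+(L^2r)^{1/3}+e^{-2\ell}\big\}.
$$

**Proof of Theorem 4.1.** Take $S=\{(1,j,k)\}$ in (S.6). Then $L=\log2$, so $\rho\to0$, and $\gamma(t)=1-\Phi(t/\xi_{jk})$. ∎

**Proof of Theorem 4.3.** For every $S$ we have $L\lesssim\ell$, so

$$
\rho\lesssim(s^2\ell^3/n)^{1/2}+(\ell^5/n)^{1/6}+e^{-2\ell}\to0 .
$$

The function $\gamma$ is continuous, since every $Z_{jk}$ has positive variance. Choose $t_-$ and $t_+$ with $\gamma(t_-)=\alpha+2\rho$ and $\gamma(t_+)=\alpha-2\rho$. These numbers do not depend on $\mathcal D_1$. By (S.7), $t_-\le q(\alpha,S)\le t_+$ on $\mathcal E_1$. Applying (S.6) at $t_-$ and $t_+$ gives

$$
\big|\mathbb P\{m_S(T)>q(\alpha,S)\mid\mathcal D_2\}-\alpha\big|\le3\rho+\mathbb P(\mathcal E_1^c)\to0,
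$$

which is (4.1). For $S=\{1\}\times E$, the inequality $|x|\ge x$ gives $c(\alpha,E)\ge q(\alpha,S)$, and (4.2) follows. ∎

### S5. Proofs of the Corollaries

**Proof of Corollary 4.2.** Work on $\mathcal E_1\cap\mathcal E_2$. The rows in (3.1) have bounded $\ell_1$ norms. Substituting the estimators changes these rows by $O(sr)$ in $\ell_1$ norm, and the covariance matrices by $O(r)$ entrywise. By (1.1), $|\widehat\xi_{jk}^{\,2}-\xi_{jk}^2|\lesssim sr\to0$. Since $\xi_{jk}$ is bounded below, the first claim follows. The second follows from Slutsky's theorem. ∎

**Proof of Corollary 4.4.** If $m_{S_0}(T)\le q(\alpha,S_0)$, every selected pair has $\Delta_{jk}\neq0$, so $d_{\rm rej}\le\mathcal I(\Delta)$. The first claim now follows from (4.1).

Let $d\to\infty$, so that $\ell=\log d$. On $\mathcal E_1\cap\mathcal E_2$, Lemmas S1 and S2 give $\|T\|_{\max}\lesssim\sqrt\ell$, and (S.5) gives $q(\alpha,S_0)\lesssim\sqrt\ell$. For large $\mu$, every edge with $\sqrt n|\Delta_{jk}|\ge\mu\sqrt\ell$ is therefore selected, and $d_{\rm rej}\ge\mathcal I_\mu(\Delta)$. The complementary event has probability $O(d^{-2})$ and all degrees are at most $d$, so it contributes $O(1/d)$ to the expectation. ∎
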